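# A short self-contained proof of the time bound for minimum cost paths with relays

Claude

*Autonomous unpublished manuscript*

**Keywords:** Relays; Shortest path problem; Labeling algorithms; Priority queues

**Abstract.** Laporte and Pascoal showed that the *minimum cost path problem with relays* (MCPPR), on a network with $n$ nodes, $m$ arcs, non-negative real costs, non-negative integer weights and an integer weight bound $W\ge1$, can be solved in $\mathcal O(Wm+Wn\log(\max\{W,n\}))$ time and $\mathcal O(m+Wn)$ memory. Their proof uses a bicriteria formulation and Fibonacci heaps. This paper proves the same bounds without relying on any earlier result. The bicriteria formulation is replaced by a known expansion of the network. The new part is the selection of labels, which uses a variant of hollow heaps made of three-way tournaments. Its analysis rests on two observations: a vertex created with three children always keeps two, and a vertex loses its name only once.

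## 1. Introduction

This paper gives an elementary proof of the main result of Laporte and Pascoal [8], their complexity bound for the *minimum cost path problem with relays* (MCPPR).

Let $(\mathcal N,\mathcal A)$ be a directed network with $n$ nodes and $m$ arcs, an origin $s$ and a destination $t\ne s$. Arc $(i,j)$ has a real cost $c_{ij}\ge0$ and a weight $w_{ij}\ge0$. A relay at node $i$ has a real cost $r_i\ge0$. A path may repeat nodes, and it may place a relay each time it arrives at a node $i\neq t$. Such a visit is written $\hat i$. The cost $f(p)$ of a path $p$ is the sum of its arc and relay costs. Weight accumulates along the path and returns to $0$ at each relay, and $\tilde w(p)$ denotes its final value. A path is *feasible* if its accumulated weight never exceeds a bound $W$. The MCPPR asks for a feasible path from $s$ to $t$ of least cost.

As in the complexity analysis of [8], the weights and $W\ge1$ are integers, and adding or comparing two costs takes constant time. The result to be proved is that $\mathcal O(Wm+Wn\log(\max\{W,n\}))$ time and $\mathcal O(m+Wn)$ memory then suffice.

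The proof in [8] embeds the MCPPR in a bicriteria problem, establishes a principle of optimality for that problem, and runs a labeling algorithm with the Fibonacci heaps of Fredman and Tarjan [6]. It is known that the bicriteria problem can be avoided. According to [8], one of the methods of Cabral et al. [2] finds a shortest path in an expanded network. Takei et al. [9] apply Dijkstra's algorithm [4] to pairs formed by a node and the level of a renewable resource. We use this reduction and claim no novelty for it.

The remaining difficulty is to select labels quickly enough. For $W=1$ and zero weights, the result says that ordinary shortest paths can be found in $\mathcal O(m+n\log n)$ time. Every proof must therefore establish this bound or cite a result that contains it. Alternatives to Fibonacci heaps that achieve it include the quake heaps of Chan [3], the violation heaps of Elmasry [5] and the hollow heaps of Hansen, Kaplan, Tarjan and Zwick [7]. The recent simple heaps of Brodal et al. [1] allow $\mathcal O(\log\log n)$ time per decrease, which is too much here. The simplest complete earlier argument we know is the reduction followed by multi-root hollow heaps [7, Section 2], and this is the argument we simplify.

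Our structure borrows tournament trees from [3] and three-way joins from [5]. From [7] it borrows periodic rebuilding and the central idea of leaving an emptied vertex in place with two children. We have not seen these ideas combined in this way. Together they remove the need for a rank invariant, Fibonacci numbers and a potential function.

Section 2 contains the whole proof. Section 3, which the proof does not use, revisits the principle of optimality of [8]. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. The minimum cost path problem with relays

### 2.1. Labeling the states

A *state* is a pair $(i,d)$ with $i\in\mathcal N$ and $d\in\{0,\dots,W\}$. There are $K=(W+1)n$ states. For each arc $(i,j)$ with $d+w_{ij}\le W$, the state $(i,d)$ has

- a *move* to $(j,d+w_{ij})$ of cost $c_{ij}$, and
- if $j\ne t$, a *move* to $(j,0)$ of cost $c_{ij}+r_j$.

These are exactly the feasible ways of extending a path by one arc, without or with a relay. Hence the feasible paths $p$ from $s$ to $i$ with $\tilde w(p)=d$ correspond, with the same cost, to the sequences of moves from $(s,0)$ to $(i,d)$.

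Algorithm 1 is Dijkstra's method on the states. Each state $x$ has a label $\pi_x$, and $\xi_x$ records the move that last decreased it. Moves are read from the arc lists when needed.

**Algorithm 1.** *Least cost path to every state*

```
1  X ← all states;  π_(s,0) ← 0;  π_x ← ∞ for every other state x
2  While X ≠ ∅ Do
3     remove from X a state x with least label
4     For each move, of cost γ, from x to a state y ∈ X Do
5        If π_x + γ < π_y Then  π_y ← π_x + γ;  ξ_y ← this move
```

**Lemma 1.** *When $x$ leaves $X$, its label is the least cost of a sequence of moves from $(s,0)$ to $x$, or $\infty$ if there is none. If the label is finite, following $\xi$ backwards gives such a sequence.*

**Proof.** Each move $\xi_y$ starts at a state that left $X$ before $y$ and whose label no longer changes. So if $\pi_x$ is finite, following $\xi$ leads back to $(s,0)$ through distinct states and gives a sequence of cost $\pi_x$.

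Conversely, argue by induction on the order of removal. Take any sequence from $(s,0)$ to $x$, and let $y$ be its first state that is in $X$ just before $x$ is removed. Either $y$ starts the sequence and $\pi_y=0$, or the preceding state has been removed with an optimal label and its move to $y$ has been tried. In both cases $\pi_y$ is at most the cost of the sequence up to $y$. Since $\pi_x\le\pi_y$ and costs are non-negative, $\pi_x$ is at most the cost of the whole sequence. □

### 2.2. Selecting the next state

Line 3 is carried out with a forest of rooted trees, whose elements we call *vertices*. A vertex is created bearing the *name* of a state. If this name is erased, the vertex is *blank* from then on. Each vertex also has a fixed *level*, which is $0$ for a leaf. Between operations all roots, including newly created or detached ones, are kept in a list $R$.

**Algorithm 2.** *Operations on the forest*

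```
RESET
   discard the forest and create one leaf named x for each x ∈ X

PROMOTE(y)
   erase the name of the highest vertex u named y
   If u is a leaf Then create a new leaf named y
   Else detach from u its child named y

SELECT
   While R ≠ ∅ Do
      take a root u out of R, and let k be its level
      If u is blank Then delete u and put its children in R
      Else
         put u in box k
         If box k holds three roots Then
            take them out and give them a new parent of level k+1
            copy to the parent the name, of the three, with least label
            put the parent in R
   move the roots from the boxes back to R
   x ← a name with least label among the roots
   erase the name x wherever it occurs, remove x from X, and return x
```

Algorithm 1 calls RESET after line 1, SELECT in line 3, and PROMOTE($y$) after each decrease of $\pi_y$. It also calls RESET after every $K$th call to PROMOTE.

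For example, write $a(a,b,c)$ for a root named $a$ with three leaves named $a,b,c$, and write $\circ$ for a blank vertex. Promoting $b$ gives the two trees $a(a,\circ,c)$ and $b$. Promoting $a$ next gives the three trees $\circ(\circ,c)$, $a$ and $b$.

**Lemma 2.** *The operations are well defined, and the state returned by SELECT has the least label in $X$.*

**Proof.** Two properties are maintained.

(a) All names belong to $X$. For each $x\in X$, the vertices named $x$ form a chain that starts at a leaf and climbs from child to parent.

(b) If a vertex named $x$ is an ancestor of a vertex named $y$, then $\pi_x\le\pi_y$.

Both hold after RESET. Neither is affected by deleting a blank root or by erasing the name of a state that leaves $X$. A new parent extends one chain, and it respects (b) because its name has the least of the three labels.

By (a), PROMOTE($y$) is well defined, and it either shortens the chain of $y$ or replaces it by a new leaf. A decrease of $\pi_y$ can violate (b) only at vertices above this chain. After PROMOTE($y$) there are none, because the chain ends at a root.

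When the loop of SELECT ends, every root has a name. By (a) and (b), the least label among the roots is the least label in $X$. □

**Lemma 3.** *If labels are decreased $D$ times, the operations on the forest take $\mathcal O(D+K\log K)$ time in total and use $\mathcal O(K)$ memory.*

**Proof.** *Size of the forest.* A vertex of level $k\ge1$ is created with three children of level $k-1$. It loses a child only when PROMOTE erases its name, which happens at most once. So it keeps at least two children for as long as it exists, and hence has at least $2^k$ leaves below it.

There are at most $2K$ leaves, since the last RESET created at most $K$ and the later calls to PROMOTE created at most $K$. Therefore the forest has at most $4K$ vertices, and no level exceeds $H=\lfloor\log_2(2K)\rfloor$.

*Number of vertices created.* Every vertex is created with a name, and at most $4K$ vertices have one at any moment. A call to PROMOTE removes the name from one vertex. Each of the $K$ calls to SELECT removes it from at most $H+1$. Each of the at most $D/K$ calls to RESET after the first discards at most $4K$ vertices. So the number $C$ of vertices created up to any moment satisfies

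$$C\le 4K+D+K(H+1)+4D=\mathcal O(D+K\log K).$$

*Time.* Store with each vertex its name, level and children, and with each state the top of its chain. This takes $\mathcal O(K)$ memory. PROMOTE then takes constant time, and all calls to RESET together take $\mathcal O(K+D)$. SELECT takes $\mathcal O(H)$ time, plus constant time for each root taken out of $R$.

During that call, such a root is deleted, or receives a parent, or remains in a box until the loop ends. Over the whole run, these outcomes occur at most $C$, $3C$ and $2(H+1)K$ times, respectively. The total time is $\mathcal O(D+K\log K)$. □

### 2.3. Complexity

**Theorem 1** (Laporte and Pascoal [8]). *With non-negative real costs, non-negative integer weights and an integer bound $W\ge1$, the MCPPR can be solved, or shown to be infeasible, in $\mathcal O(Wm+Wn\log(\max\{W,n\}))$ time and $\mathcal O(m+Wn)$ memory.*

**Proof.** Run Algorithm 1 and choose a state $(t,d)$ with least label. By Lemmas 1 and 2, the problem is infeasible if this label is infinite. Otherwise $\xi$ gives an optimal path and its relays in $\mathcal O(K)$ steps.

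Each state leaves $X$ once, so each arc is examined $W+1$ times and $D\le2(W+1)m$. By Lemma 3 the total time is $\mathcal O(Wm+K\log K)$, and the memory, including the network, is $\mathcal O(m+K)$. Finally, $K\le2Wn\le2\max\{W,n\}^2$. □

Integrality serves only to index the states. Suppose instead that the feasible accumulated weights lie in a given set of $W'$ real values that can be indexed in constant time. Then the same proof applies with $W'$ in place of $W$, as in the corresponding remark of [8].

## 3. The bicriteria formulation

Consider feasible paths from $s$ to a common node. One *dominates* another if its pair $(f,\tilde w)$ is different and is no larger in either component. A path is *efficient* if no path dominates it.

Theorem 1 of [8] states that each non-dominated pair at $t$ is attained by a path whose subpaths are efficient. The subpaths considered in its proof are the *prefixes* from $s$ to a node $i$, including the relay at $i$ if there is one. When $i$ is visited twice, it matters which prefix is meant.

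For example, take $W=5$, $r_a=1$, $r_b=0$ and the following arcs.

| Arc | $(s,a)$ | $(a,b)$ | $(b,a)$ | $(a,t)$ |
|---|---|---|---|---|
| Cost | 1 | 0 | 0 | 0 |
| Weight | 3 | 1 | 1 | 3 |

The path $\langle s,a,\hat b,a,t\rangle$ has the non-dominated pair $(1,4)$. Every path of cost $1$ begins with $\langle s,a\rangle$, whose pair is $(1,3)$. This prefix is dominated by $\langle s,a,\hat b,a\rangle$, whose pair is $(1,1)$. So with cycles of cost zero it may be impossible to make all prefixes efficient. The following two forms of the statement do hold.

**Proposition 1.** *Every non-dominated pair at $t$ is attained by a path in which each prefix ending at the last visit to a node is efficient. If every cycle has positive arc cost, it is attained by a path whose prefixes are all efficient.*

**Proof.** By Lemma 1 the least cost of each reachable state is attained. As there are finitely many states, every dominated path is dominated by an efficient one.

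Start from any path with the given pair. Among the prefixes in question, repeatedly replace the longest dominated one by an efficient path that dominates it. This increases neither the cost nor the accumulated weight at any later point. So the path stays feasible, and every longer efficient prefix, including the whole path, keeps its pair. The next replacement therefore ends strictly farther from the end of the path.

In the first case the replacements end at last visits to distinct nodes, so there are at most $n$ of them. In the second case the fixed value of $f$ bounds the number of arcs, because any $n$ consecutive arcs contain a cycle. In both cases the process stops. □

## 4. Comparison with earlier proofs

Relative to [8], Lemma 1 replaces Proposition 1 and Theorems 1 and 2 of that paper, and dominance plays no role. This gain comes from the known reduction. A reader who takes the bound of [6] for granted needs only that reduction, and we do not claim to shorten it.

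Our contribution is in Lemmas 2 and 3, which do the work otherwise left to that citation. Table 1 compares them with the closest earlier argument. Both structures use rebuilding to keep the memory within $\mathcal O(K)$.

**Table 1.** Ingredients of the two analyses.

| | Multi-root hollow heaps [7] | Section 2.2 |
|---|---|---|
| Children of a vertex | A list kept in order of rank | At most three, in any order |
| Decrease at rank or level $k$ | Create a vertex of rank $\max\{0,k-2\}$ and transfer all but the two highest children | Detach one child, or create a leaf |
| Shape invariant | Children of ranks $0,\dots,k-1$, except that a vertex with $k>2$ emptied by a decrease has children of ranks $k-2$ and $k-1$ | At least two children, all one level down |
| Logarithmic bound | Fibonacci recurrence and golden ratio estimate | At least $2^k$ leaves |
| Total work | Potential on full vertices that have no full parent | Count of erased names |

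Quake heaps [3] use binary tournaments, in which a cut can leave a vertex with one child. They must therefore monitor the number of vertices on each level, remove the upper levels when a ratio becomes too large, and pay for this with a potential function. With three children and the cut made by PROMOTE, no vertex is ever left with one child.

## 5. Conclusions

The time and memory bounds of [8] for the MCPPR have been proved under the same assumptions, namely non-negative real costs and non-negative integer weights. The algorithm is deterministic, and zero costs, zero weights and repeated nodes need no special treatment. The proof consists of Dijkstra's argument on the states and two lemmas on a forest of three-way tournaments. We have not tested the method computationally and make no claim about its speed in practice.

## References

[1] Brodal GS, Iacono J, Rysgaard CM, Wild S. Partition-based simple heaps. arXiv:2603.01206, 2026.

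[2] Cabral EA, Erkut E, Laporte G, Tjandra SA. The shortest path problem with relays. Unpublished manuscript, 2005. Cited as described in [8].

[3] Chan TM. Quake heaps: a simple alternative to Fibonacci heaps. In: Space-efficient data structures, streams, and algorithms. Lecture Notes in Computer Science, vol. 8066. Springer; 2013. p. 27–32.

[4] Dijkstra EW. A note on two problems in connexion with graphs. Numerische Mathematik 1959;1:269–71.

[5] Elmasry A. The violation heap: a relaxed Fibonacci-like heap. arXiv:0812.2851.

[6] Fredman ML, Tarjan RE. Fibonacci heaps and their uses in improved network optimization algorithms. Journal of the ACM 1987;34:596–615.

[7] Hansen TD, Kaplan H, Tarjan RE, Zwick U. Hollow heaps. ACM Transactions on Algorithms 2017;13(3). Section numbers refer to arXiv:1510.06535.

[8] Laporte G, Pascoal MMB. Minimum cost path problems with relays. Computers & Operations Research 2011;38:165–73.

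[9] Takei R, Chen W, Clawson Z, Kirov S, Vladimirsky A. Optimal control with reset-renewable resources. arXiv:1110.6221.
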